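# SAFETY WITHOUT EXCHANGEABILITY: THE EXACT PRICE OF EARLY STOPPING IN CLOSED-LOOP TESTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stopping a battery test early saves channel time, but the laboratory never learns whether the cell was good. We determine what it costs to certify such stops. The guarantee concerns the campaign that is actually run: with probability $1-\delta$, at most a fraction $\alpha$ of the good cells loaded so far has been stopped, at all times. We give a rule that meets it for every acquisition and every sequence of cells, with no calibration pool, firewall or selection probabilities. Its price is the channel time it uses beyond an oracle that knows the cell laws. When those laws are learnable and the acquisition settles, the price over $n$ cells is asymptotically $\kappa\,(n^2\log(1/\delta))^{1/3}$ for a known horizon and small $\delta$, and $(9/8)^{1/3}\kappa\,(n^2\log\log n)^{1/3}$ for an open-ended campaign. The constant $\kappa$ is explicit, and both formulas are optimal instance by instance. The first cannot be improved even by a rule that may assume exchangeable replicates. Any rule that beats the second fails with probability one under a batch effect that leaves the law of all its observations unchanged.

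## 1 INTRODUCTION

Closed-loop battery campaigns rely on early cycles to forecast cycle life, because complete tests take months (Severson et al., 2019; Attia et al., 2020). Anonymous (2027) asked what it costs to act on such forecasts while controlling the rate at which good cells are stopped. That paper restores the exchangeability needed by conformal prediction through a separate, firewalled stream of calibration cells. In its replays the certificates cost more time than they save. Its experiments judge a rule by the realized false-stop fraction on the worst seed, which none of its theorems controls.

We ask for the least price of controlling that realized fraction. There are three obstacles. *(C1) The error is invisible*: the rule cannot count its false stops, so it must finish some tests that it would rather stop. *(C2) The stream is not exchangeable*: the optimizer reacts to results, may be deterministic, and draws on manufacturing batches that drift. *(C3) Evidence arrives in stages*: a test can be extended by one look or by many, and a lower bound must cover every adaptive way of doing so.

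**Contributions. (i) A rule that is safe without distributional assumptions.** It charges a random price for the evidence a stop would destroy, and keeps a lower confidence bound on its remaining false-stop budget (Theorem 1). **(ii) Its price.** With a learnable forecaster, the price is at most of order $n^{2/3}$ under every acquisition, up to confidence factors. We compute the leading constant when the acquisition settles (Theorem 2). **(iii) Matching lower bounds.** No rule has a smaller constant, even one tuned to the true laws (Theorems 3 and 4). With a known horizon and high confidence, assuming exchangeability therefore saves nothing to first order.

## 2 PROBLEM SETTING

**Notation.** Designs form a finite set $\mathcal A$. A cell's *record* $\omega=(\omega^1,\dots,\omega^{J+1})$ lies in a standard Borel space. It lists the measurements that arrive at looks $1,\dots,J$ and at completion. Let $\mathcal F_j=\sigma(\omega^1,\dots,\omega^j)$, and let $G(\omega)\in\{0,1\}$ indicate a good cell.

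A *plan* is a stopping time $\tau\in\{1,\dots,J+1\}$. The value $J+1$ completes the test and reveals $G$; any smaller value is a stop. Ending at $j$ costs $c(j)=c(j,\omega)\in[0,1]$, a known function such as normalized channel time.

At slot $t$ the acquisition picks a design $a_t$ and nature picks a record $\omega_t$. The rule then draws a fresh uniform variable $U_t$ and picks a plan $\tau_t$. The laboratory sees the record up to $\tau_t$ and pays $c_t=c(\tau_t,\omega_t)$. Acquisition and rule are arbitrary measurable randomized functions of the laboratory's history. Nature may use the whole past, $a_t$ and private randomness, but not $U_t$.

Parallel channels delay results. Our rule therefore uses only the results of cells $1,\dots,t-D$, for a fixed lag $D\ge1$. The lower bounds allow immediate feedback.

**The decision problem.** Fix $\alpha\in(0,1)$. The *credit* of a test is
$$Y(\tau)=G\Big(\frac{\mathbf 1\{\tau=J+1\}}{1-\alpha}-1\Big),$$
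and $Y_t$ is its value at slot $t$. At most a fraction $\alpha$ of the good cells among the first $n$ is stopped exactly when $\sum_{t\le n}Y_t\ge0$. A rule is *$(\alpha,\delta)$-safe* if, for every acquisition and every nature,
$$\Pr\Big[\sum_{t\le n}Y_t\ge0\ \text{ for all } n\Big]\ge1-\delta. \tag{1}$$

**The price.** Suppose cells of design $a$ have law $P_a$. For a pmf $\pi$ on designs, let $v(\pi)$ be the least expected cost of randomized, design-specific plans with $\Pr[\text{stop}\mid\text{good}]\le\alpha$. Lagrange duality gives
$$v(\pi)=\max_{\lambda\ge0}g_\pi(\lambda),\qquad g_\pi=\sum_a\pi(a)\,g_{P_a},\qquad g_P(\lambda)=\min_\tau\mathbb E_P[c(\tau)-\lambda Y(\tau)].$$
Let $\pi_t$ be the conditional law of $a_t$ given the past. It may be a point mass, and our rule never reads it. The *price* is
$$R_n=\sum_{t\le n}\big(c_t-v(\pi_t)\big). \tag{2}$$
The benchmark is thus an oracle that knows the laws and meets the per-trial criterion of Anonymous (2027) at every slot, given the past.

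## 3 METHOD

The rule has three parts: a forecaster, a random price on destroyed evidence, and a ledger that sets the price of a false stop.

### 3.1 FORECASTER

Before test $t$ the forecaster supplies a working law $\hat P_t$ for its record. The law is specified by transition kernels, so its conditional expectations are defined at every history. It may be refitted on the campaign's own cells, and it may be wrong.

### 3.2 PRICING DESTROYED EVIDENCE

Fix a law $P$ and a multiplier $\lambda\ge0$. Put $\eta_j=P(G=1\mid\mathcal F_j)$ and $\sigma_j^2=\mathbb E_P[(\eta_{j+1}-\eta_j)^2\mid\mathcal F_j]$. A plan's *excess cost* and *destroyed variance* are
$$e(\tau)=\mathbb E_P[c(\tau)-\lambda Y(\tau)]-g_P(\lambda),\qquad V(\tau)=\mathbb E_P\operatorname{Var}(G\mid\mathcal F_\tau)=\mathbb E_P\sum_{j=\tau}^J\sigma_j^2 .$$

For $y\ge0$, backward induction minimizes $e(\tau)+y^2V(\tau)$. Let $k_j$ be the conditional mean, given $\mathcal F_j$, of the increment of $c-\lambda Y$ from $j$ to $j+1$. Set
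$$W_{J+1}=0,\qquad W_j=\min\{0,\ k_j-y^2\sigma_j^2+\mathbb E_P[W_{j+1}\mid\mathcal F_j]\}.$$
Then $\tau(y)=\min\{j:W_j=0\}$ is a minimizer. Define
$$\Gamma(P,\lambda)=\int_0^\infty V(\tau(y))\,dy. \tag{3}$$

Given an audit rate $\rho>0$, a floor $\varepsilon\in(0,1]$ and a uniform variable $U$, the *audited plan* completes the test if $U\le\varepsilon$ and follows $\tau(\rho/U)$ otherwise. Let $y_j=\inf\{y:\tau(y)>j\}$. Since $\tau(y)$ is nondecreasing (Lemma 1), the test passes look $j$ with probability $s_j=\max\{\varepsilon,\min(1,\rho/y_j)\}$. We estimate its label by
$$\hat G=\eta_1+\sum_{j<\tau}\frac{\eta_{j+1}-\eta_j}{s_j}. \tag{4}$$

### 3.3 THE LEDGER

Put $\ell_t=\log(1/\delta)+\log\log(t+16)$ and $M_t=1+\log\ell_t$. The ledger records
$$\hat Y_t=\frac{G_t\mathbf 1\{\tau_t=J+1\}}{1-\alpha}-\hat G_t,\qquad A_t=1+|\hat G_t|,\qquad Q_t=\sum_{s\le t}A_s^2,$$
$$H_t=\sum_{s\le t}\hat Y_s-b(Q_t),\qquad X_t=M_t\,t^{2/3}-H_t .$$
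Here $H_t$ is a lower confidence bound on the accumulated credit, and $X_t$ is its shortfall from a buffer.

To define $b$, let $q_0=0$ and, for $k\ge1$,
$$q_k=e^{k/\log(k+2)},\qquad w_k=\frac1{\log_2(k+1)}-\frac1{\log_2(k+2)},\qquad L_k=\log\frac1{\delta w_k}.$$
Then $b$ is the least concave majorant of the function that equals $\sqrt{2q_kL_k}+3Jq_k^{1/3}L_k$ on $(q_{k-1},q_k]$.

**Algorithm 1.** Use the clock $h_t=n$ if the horizon $n$ is known, and $h_t=3t$ otherwise. At slot $t$:

1. Receive $a_t$ and form $\hat P_t$. Set $\varepsilon_t=i^{-1/3}$ if this is the $i$-th load of design $a_t$.
2. Set $\lambda_t=(X_{t-D})_+/t^{2/3}$, or $\lambda_t=0$ if $t\le D$. Set $\hat\Gamma_t=\Gamma(\hat P_t,\min(\lambda_t,M_t))$, and let $\bar\Gamma_t$ be the mean of $\hat\Gamma_s$ over $s<t$.
3. Let $r_t$ be $(\lambda_t^2/(2\bar\Gamma_t))^{1/3}$ clipped to $[1/M_t,M_t]$, or $M_t$ if undefined. Set $\rho_t=r_t(\ell_t/h_t)^{1/3}$.
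4. The gate is *open* if $t>D$ and $H_{t-D}\ge D$. If it is open, run the audited plan for $(\hat P_t,\lambda_t,\rho_t,\varepsilon_t)$ with $U_t$ and compute (4). Otherwise complete the test and set $\hat G_t=G_t$.

The rule loads no cells of its own, and the optimizer may read every result.

## 4 THEORY

Proofs are in Appendix A.

**Theorem 1 (Campaign-wise safety).** *For every forecaster and either clock, Algorithm 1 is $(\alpha,\delta)$-safe.*

The following assumptions are used only to evaluate the price. When $\delta$ or the clock depends on $n$, they refer to the resulting sequence of campaigns, with the laws $P_a$ fixed.

**Assumption 1 (Replicates).** *Given the past and $a_t$, the record $\omega_t$ has law $P_{a_t}$. Every design has $P_a(G=1)>0$.*

**Assumption 2 (Learnable forecaster).** *With $\Delta_t=d_{\rm TV}(\hat P_t,P_{a_t})$, we have $\mathbb E\sum_{t\le n}\Delta_t^2=O(n^{1/3})$.*

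The floor $\varepsilon_t$ supplies enough data for Assumption 2 in any model learnable at the parametric rate. This includes arbitrary unknown laws on a finite record space (Appendix A).

**Assumption 3 (Settling).** *There is a pmf $\pi$ with $\sum_{t\le n}\|\pi_t-\pi\|_1=O_P(n^{3/5})$. The function $g_\pi$ has a unique maximizer $\lambda$, and $\lambda\Gamma>0$, where $\Gamma=\sum_a\pi(a)\Gamma(P_a,\lambda)$.*

This allows an argmax acquisition that leaves its final design $\tilde O(\sqrt n)$ times. For fixed $\pi$, uniqueness holds for all but countably many $\alpha$, because $v(\pi)$ is convex in $\alpha$. Define
$$\kappa=3\Big(\frac{\lambda^2\Gamma^2}{2}\Big)^{1/3},\qquad \kappa_\infty=\Big(\frac98\Big)^{1/3}\kappa. \tag{5}$$

**Theorem 2 (Price of the rule).** *Run Algorithm 1 with $\delta\in[1/n,1/2]$, fixed or depending on $n$, under Assumptions 1 and 2.*

*(i) For every acquisition, $(R_n)_+=O_P(n^{2/3}\ell_n^{1/2})$.*

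*(ii) Under Assumption 3 as well, $R_n\le(\kappa+o_P(1))(n^2\ell_n)^{1/3}$ with the clock $h_t=n$. With the clock $h_t=3t$, the same holds with $\kappa_\infty$ in place of $\kappa$.*

**Theorem 3 (Known horizon: exchangeability does not lower the price).** *Let $\delta_n\to0$ with $\delta_n\ge1/n$. For each $n$, take an acquisition and a rule such that $\Pr[\sum_{t\le n}Y_t<0]\le\delta_n$ for every family of laws as in Assumption 1. Suppose Assumptions 1 and 3 hold at $(P_a)$. Then, for every $\kappa'<\kappa$,*
$$\Pr\big[R_n\le\kappa'\,(n^2\log(1/\delta_n))^{1/3}\big]\to0 .$$

**Theorem 4 (Open horizon: any cheaper rule fails almost surely).** *Fix an acquisition and a rule satisfying Assumptions 1 and 3. Suppose that, for some $\kappa'<\kappa_\infty$,*
$$\Pr\big[R_n\le\kappa'\,(n^2\log\log n)^{1/3}\big]\to1 .$$
*Then there is a nature under which the laboratory's entire history has exactly the same law, yet almost surely the false-stop fraction exceeds $\alpha$ for infinitely many $n$. In particular, the rule is not $(\alpha,\delta)$-safe for any $\delta<1$.*

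Table 1: The optimal price to first order. Algorithm 1 attains both rows while satisfying (1).

| Horizon | Confidence | Optimal price | Lower bound covers |
|---|---|---|---|
| Known | $\log\log n\ll\log(1/\delta)\le\log n$ | $\kappa\,(n^2\log(1/\delta))^{1/3}$ | rules safe only at time $n$ and only under Assumption 1 |
| Open | $\delta$ fixed | $\kappa_\infty(n^2\log\log n)^{1/3}$ | rules satisfying (1) |

**Proof idea.** Auditing at rate $\rho$ costs about $\rho\Gamma$ per cell and leaves variance about $\Gamma/\rho$. The rule must keep a credit reserve against this variance, at cost $\lambda$ per unit. With $\ell=\log(1/\delta)$ the total is $n\rho\Gamma+\lambda\sqrt{2n\Gamma\ell/\rho}$, whose minimum is $\kappa(n^2\ell)^{1/3}$.

For the lower bounds we construct a perturbation that adds good cells and about which every plan gains Fisher information at most equal to its excess cost. In Theorem 4, nature applies it in secret on rare windows. On the other windows it applies a compensating perturbation that makes the observed law exactly the original one. Nature can then try at infinitely many scales without being detected.

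## 5 A WORKED EXAMPLE

With one look, (3) reduces to $\Gamma=\mathbb E\sqrt{(k_1)_+\,\eta_1(1-\eta_1)}$. Take one design and $\alpha=0.1$, with cost $0$ to stop and $1$ to finish. Let $\eta_1$ equal $1,\frac12,\frac14,0$ with probabilities $\frac14,\frac14,p,\frac12-p$, where $0<p<1/6$.

The oracle stops the last two groups and part of the second. Hence $\lambda=1.8$, $\Gamma^2=3p^2/32$ and $\kappa\approx1.60\,p^{2/3}$. At $p=0.05$ the oracle saves about $0.55n$, and the leading term of the price is about $0.22\,(n^2\log(1/\delta))^{1/3}$.

Auditing the last two groups uniformly would give a cost–variance product of $3p(1-p)/32$ in place of $\Gamma^2$. The ratio is unbounded as $p\to0$.

## 6 RELATED WORK

**Certified stopping and limited feedback.** Anonymous (2027) posed the problem and proved marginal per-trial guarantees. Wu & Rus (2026) find the first-order number of i.i.d. cases needed to certify one frozen stopping policy. Learning only from accepted items goes back to Helmbold et al. (2000), and the exponent $2/3$ is familiar from partial monitoring (Cesa-Bianchi et al., 2006).

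Three recent online methods are closest to ours. Yu et al. (2026) obtain anytime risk control from randomized audits at a non-vanishing rate. Their nonstationary guarantee concerns a weighted risk of the current threshold. Skalse et al. (2026) give expected guarantees against oblivious sequences. Gollapudi et al. (2026) combine adversarial validity with stochastic efficiency through a drift argument, using a running sum of observed deviations from the target. To our knowledge, no earlier work identifies the instance-wise constant for controlling errors that are never observed.

**Tools.** The square-root allocation behind Section 3.2 is classical (Neyman, 1934), as is randomized truncation (Rhee & Glynn, 2015; Prangle, 2016). Estimator (4) is an augmented inverse-probability estimator (Robins et al., 1994). The boundary uses stitching (Howard et al., 2021), and the multiplier is a virtual queue (Neely, 2010). The lower bounds descend from Lai & Robbins (1985) and Farrell (1964). Hiding a drift so that the observed law is unchanged is an idea from models of informed trading (Kyle, 1985; Back, 1992). Our contribution is the matched pair of price laws in Table 1.

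## 7 LIMITATIONS AND CONCLUSION

**Limitations.** Safety is finite-sample, but the price formulas are asymptotic and their relative errors vanish slowly. They do not overturn the negative finding of Anonymous (2027) on small corpora, and we report no replays. Guarantee (1) does not imply a bound for each slot separately. The lower bounds concern plans chosen when a cell is loaded, so they do not cover plans that react to cells loaded later. We do not determine the constant for a known horizon at fixed $\delta$.

**Conclusion.** To first order, the price of safe early stopping is set by two numbers: the marginal value $\lambda$ of the false-stop budget and the destroyed-evidence integral $\Gamma$. A rule can attain that price while its safety assumes nothing about the cells or the optimizer.

## A PROOFS

**Setup.** Constants $C$ may change from line to line and never depend on $n$, $t$ or $\delta$. We write $\mathbb E_t$ for expectation given everything before slot $t$, and $\nabla X_t=X_t-X_{t-1}$. The range of $c-\lambda Y$ has length at most $\bar e=1+\lambda/(1-\alpha)$, so $0\le e(\tau)\le\bar e$.

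We use two standard inequalities. By Ville's inequality, a nonnegative martingale started at $m$ ever reaches $x$ with probability at most $m/x$. By Freedman (1975), a martingale with increments bounded by $a$ and predictable variation at most $v$ deviates by $x$ with probability at most $2\exp(-x^2/(2v+2ax))$.

**Lemma 1 (The evidence integral).** *Fix $P$ and $\lambda$.*

*(i) The plan $\tau(y)$ is nondecreasing in $y$ at every record, and*
$$\Gamma(P,\lambda)=\mathbb E_P\sum_jy_j\sigma_j^2=\int_0^\infty e(\tau(y))\,y^{-2}dy\le\tfrac12\sqrt{\bar e}.$$

*(ii) $\Gamma$ is jointly continuous in $\lambda$ and in $P$ for total variation.*

*(iii) For every $\xi>0$ there is a bounded function $T(\omega)$ with $\mathbb E_PT=0$ and $\mathbb E_P[TG]\ge\Gamma(P,\lambda)-\xi$, such that $\mathbb E_P\big[\mathbb E_P[T\mid\mathcal F_\tau]^2\big]\le e(\tau)$ for every plan $\tau$.*

*Proof.* (i) By backward induction each $W_j$ is nonincreasing in $y$, which gives monotonicity. Integrating $V(\tau(y))=\mathbb E\sum_j\mathbf 1\{\tau(y)\le j\}\sigma_j^2$ over $y$ gives the first identity, with $\infty\cdot0=0$.

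Let $f(y)=\min_\tau\{e(\tau)+y^2V(\tau)\}$. As a function of $y^2$ it is concave and Lipschitz, vanishes at $0$, and has supergradient $V(\tau(y))$. Hence $f(y)=\int_0^y2zV(\tau(z))\,dz$, and Fubini's theorem gives
$$\int_0^\infty f(y)\,y^{-2}dy=2\Gamma(P,\lambda). \tag{6}$$
Trying the plans $\tau(0)$ and $J+1$ shows $f(y)\le\min(y^2/4,\bar e)$, so $2\Gamma(P,\lambda)\le\sqrt{\bar e}$. Subtracting (3) from (6) gives the second identity.

(ii) $V(\tau)$ is the minimum of $\mathbb E(G-\phi)^2$ over $\mathcal F_\tau$-measurable $\phi$ with values in $[0,1]$. It is therefore Lipschitz in $P$, uniformly in $\tau$. So $f(y)$ is continuous in $(P,\lambda)$, and dominated convergence applies to (6).

(iii) Fix a mesh $\iota>0$ and an integer $m$. Put $\tau^i=\tau(i\iota)$ for $0\le i\le m$, and $\tau^{m+1}=J+1$. Define
$$z_j=\iota\,\#\{1\le i\le m:\tau^i\le j\},\qquad T=\sum_{j=1}^Jz_j(\eta_{j+1}-\eta_j).$$
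Each $z_j$ is bounded and $\mathcal F_j$-measurable. So $\mathbb ET=0$ and
$$\mathbb E[TG]=\mathbb E\sum_jz_j\sigma_j^2=\iota\sum_{i=1}^mV(\tau^i).$$
This is a Riemann sum for the bounded monotone integrand in (3). It exceeds $\Gamma(P,\lambda)-\xi$ for suitable $\iota$ and $m$.

Now let $\tau$ be any plan. Comparing the optimal plan $\tau^i$ with $\tau^i\vee(\tau\wedge\tau^{i+1})$ gives
$$\mathbb E\sum_j\mathbf 1\{\tau^i\le j<\tau\wedge\tau^{i+1}\}\,\big(k_j-(i\iota)^2\sigma_j^2\big)\ge0 .$$
On this range $z_j=i\iota$, and $z_j=0$ for $j<\tau^0$. Summing over $0\le i\le m$,
$$\mathbb E\big[\mathbb E[T\mid\mathcal F_\tau]^2\big]=\mathbb E\sum_{j<\tau}z_j^2\sigma_j^2\le\mathbb E\sum_{\tau^0\le j<\tau}k_j=e(\tau)-e(\tau\wedge\tau^0)\le e(\tau).\qquad\square$$

**Lemma 2 (One audited test).** *Run the audited plan for $(\hat P,\lambda,\rho,\varepsilon)$. Put $A=1+|\hat G|$ and $\hat\Gamma=\Gamma(\hat P,\lambda)$.*

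*(i) For every fixed record, $\mathbb E_U\hat G=G$, $A\le3J/\varepsilon$ and $\mathbb E_UA\le3J$.*

*(ii) If the record has law $P$ and $\Delta=d_{\rm TV}(P,\hat P)$, then*
$$\mathbb E[c-\lambda Y]\le g_P(\lambda)+\rho\hat\Gamma+\bar e\,(\varepsilon+2\Delta),\qquad \mathbb EA^2\le\hat\Gamma/\rho+C(1+\Delta/\varepsilon).$$

*Proof.* (i) We have $\Pr_U[\tau>j]=s_j\ge\varepsilon$, so the mean of (4) telescopes to $\eta_{J+1}=G$. The two bounds follow from $|\eta_{j+1}-\eta_j|\le1$.

(ii) First take $P=\hat P$. By Lemma 1(i), the excess cost is at most
$$\varepsilon\bar e+\int_0^1e(\tau(\rho/u))\,du\le\varepsilon\bar e+\rho\hat\Gamma .$$
The terms of (4) are orthogonal, and $1/s_j\le1+y_j/\rho$. Hence
$$\mathbb E\hat G^2=\mathbb E\eta_1^2+\mathbb E\sum_j\sigma_j^2/s_j\le1+\hat\Gamma/\rho .$$
Also $A^2\le2A+\hat G^2$. Replacing $\hat P$ by $P$ moves each of $\mathbb E[c-\lambda Y]$ and $g$ by at most $\bar e\Delta$. It moves $\mathbb EA^2$ by at most $9J^2\Delta/\varepsilon$, by (i). $\square$

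**Lemma 3 (Coverage).** *Under every acquisition and nature, with probability at least $1-\delta$ we have $\sum_{t\le n}Y_t\ge H_n$ for all $n$. Moreover $b$ is nondecreasing, and for every $\xi>0$,*
$$b(q)\le(1+\xi)\sqrt{2q\ell_q}+C_\xi\log^2(e/\delta). \tag{7}$$

*Proof.* By Lemma 2(i), $Z_t=G_t-\hat G_t=\hat Y_t-Y_t$ is a martingale difference with $|Z_t|\le A_t\le3Jt^{1/3}$. Fix $k$. Put $\bar A=3Jq_k^{1/3}$ and $1/\theta=\bar A+\sqrt{q_k/(2L_k)}$.

The product $\prod_{t\le n}(1+\theta Z_t)$ is a nonnegative martingale for $n\le q_k$. It stays below $e^{L_k}$ except with probability $\delta w_k$. For $|x|\le\theta\bar A<1$ we have $\log(1+x)\ge x-x^2/(2(1-\theta\bar A))$. Since $Q_n\ge n$, outside the exceptional event every $n$ with $Q_n\le q_k$ satisfies
$$\sum_{t\le n}Z_t\le\frac{L_k}\theta+\frac{\theta q_k}{2(1-\theta\bar A)}=\sqrt{2q_kL_k}+\bar AL_k .$$
As $\sum_kw_k=1$, coverage follows.

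For (7), note that $q_k/q_{k-1}\to1$ and $\log(1/w_k)\sim\log k\sim\log\log q_{k-1}$. Young's inequality gives $q^{1/3}\ell_q\le\xi\sqrt{q\ell_q}+C_\xi\ell_q^2$, and $(\log\log q)^2=o(\sqrt q)$. So the step function defining $b$ obeys (7). The right side of (7) is concave, because a geometric mean of nonnegative concave functions is concave. Hence $b$ obeys (7) too. A nonnegative concave function on $(0,\infty)$ is nondecreasing. $\square$

**Proof of Theorem 1.** Work on the event of Lemma 3 and induct on $t$. If the gate is closed, then $Y_t\ge0$. If it is open, then $\sum_{s\le t}Y_s\ge H_{t-D}-D\ge0$, because every $Y_s\ge-1$. $\square$

**Remark (meeting Assumption 2).** Suppose an estimator from $m$ complete records has mean squared total-variation error at most $C/(m+1)$. The empirical law on a finite space is an example. Apply it, design by design, to the available cells with $U_t\le\varepsilon_t$.

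Under Assumption 1, the record–coin pairs at successive loads of one design are i.i.d. The number $m_i$ of selected cells among its first $i$ loads is independent of the records, and $\mathbb E[1/(m_i+1)]\le1/\mathbb Em_i=O(i^{-2/3})$. At load $i$ the forecaster uses one of the estimates based on the first $i-D,\dots,i-1$ loads. Bounding its squared error by the sum of theirs, and summing over $i\le n$, gives $O(n^{1/3})$.

**Proof of Theorem 2.** Put $n_0=\lceil n^{0.1}\rceil$, $B_t=b(Q_t)$ and $\nu_t=\mathbb E_t[\varepsilon_t+\Delta_t]$. Terms written $o(1)$ are uniform over $n_0\le t\le n$. Assumption 2 and the Cauchy–Schwarz inequality give
$$\sum_{t\le n}\nu_t^2=O_P(n^{1/3}),\qquad\sum_{t\le n}\nu_t=O_P(n^{2/3}).$$

When the gate is open, $\lambda_t\le M_t$, and Lemma 2(ii) gives
$$\mathbb E_t[c_t-\lambda_tY_t]\le g_{\pi_t}(\lambda_t)+\rho_t\mathbb E_t\hat\Gamma_t+C(1+\lambda_t)\nu_t, \tag{8}$$
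where $\rho_t\hat\Gamma_t=o(1)$. When the gate is closed and $t\ge n_0$, we have $\lambda_t\ge M_t/2\to\infty$ and
$$\mathbb E_tY_t\ge\gamma:=\frac{\alpha}{1-\alpha}\min_aP_a(G=1).$$

*Step 1: a drift principle.* We have $\nabla X_t=-\hat Y_t+\nabla B_t+\nabla(M_tt^{2/3})$. Concavity of $b$, the bound $Q_{t-1}\ge t-1$ and (7) give
$$0\le\nabla B_t\le A_t^2\,\frac{b(t-1)}{t-1}=o(1)A_t .$$
So for $n_0\le t\le n$,
$$|\nabla X_t|\le Ct^{1/3},\qquad\mathbb E_t|\nabla X_t|\le C,\qquad\mathbb E_t\nabla X_t=-\mathbb E_tY_t+o(1). \tag{9}$$
Also $|X_{2n_0}|\le n^{1/5}$ for large $n$. For $t\ge2n_0$,
$$\lambda_t=(X_{t-1})_+/t^{2/3}+O(t^{-1/3}). \tag{10}$$

Fix $\gamma'>0$. By Freedman's inequality and a union bound, with probability tending to one, all $n_0\le s<t\le n$ satisfy
$$\Big|\sum_{s<i\le t}(\nabla X_i-\mathbb E_i\nabla X_i)\Big|\le\frac{\gamma'}2(t-s)+n^{1/3}\log^2n. \tag{11}$$

Let $\mu>0$ be a constant and let $\zeta_t\ge0$. Put $\Xi=\sum_{t\le n}\zeta_t+2n^{1/3}\log^2n$. On the event (11), for large $n$, the following hold throughout $2n_0\le t\le n$.

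- If $\lambda_t\ge\mu$ always implies $\mathbb E_tY_t\ge\gamma'-\zeta_t$, then $X_t\le\mu't^{2/3}+\Xi$ for any fixed $\mu'>\mu$.
- If $\lambda_t\le\mu$ always implies $\mathbb E_tY_t\le-\gamma'+\zeta_t$, then $X_t\ge\mu't^{2/3}-\Xi$ for any fixed $\mu'\in(0,\mu)$.

For the first claim, let $s$ be the last time in $[2n_0,t]$ with $X_s\le\mu's^{2/3}$, or $2n_0$ if there is none. The process $X_i-\mu'i^{2/3}$ is at most $Cn^{1/3}$ at $i=s$ and $i=s+1$. By (9) and (10), each later step up to $t$ has drift at most $-\gamma'/2+\zeta_i$. Now apply (11). The second claim follows by reversing signs.

*Step 2: the gate stays open.* Never stopping shows that $g_{\pi_t}(\lambda_t)\le1-\gamma\lambda_t$. Take $\mu=1+2/\gamma$. If the gate is open and $\lambda_t\ge\mu$, then (8) gives
$$\mathbb E_tY_t\ge\gamma/2-o(1)-C\nu_t\ge\gamma/4-C\nu_t^2 .$$
The same bound holds when the gate is closed. Step 1 applies with $\Xi=O_P(n^{1/3}\log^2n)$.

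Put $n_1=\lceil n^{3/5}\rceil$. With probability tending to one, $X_t\le(\mu+1)t^{2/3}$ for all $n_1-D\le t\le n$. On that event, for $n_1\le t\le n$, we have $\lambda_t\le\mu+1$ and the gate is open. We work on this event below.

*Step 3: accounting.* Sums in this step run over $n_1<t\le n$. Sum (8) and use $g_{\pi_t}(\lambda_t)\le v(\pi_t)$. The martingales $\sum(c_t-\mathbb E_tc_t)$ and $\sum\min(\lambda_t,\mu+1)(\hat Y_t-\mathbb E_tY_t)$ have variances $O(n)$ and $O(n^{4/3})$. Therefore
$$R_n\le\sum\rho_t\mathbb E_t\hat\Gamma_t+\sum\lambda_t\hat Y_t+O_P(n^{2/3}).$$

The inequality $(x+y)_+^2\le x_+^2+2x_+y+y^2$ and (10) give
$$-\lambda_t\nabla X_t\le\frac{(X_{t-1})_+^2-(X_t)_+^2}{2t^{2/3}}+\frac{(\nabla X_t)^2}{2t^{2/3}}+Ct^{-1/3}|\nabla X_t| .$$
The first terms sum to at most $(X_{n_1})_+^2/n_1^{2/3}=O(n_1^{2/3})$. By (9), the others have total expectation $O(n^{2/3})$. Substituting $\hat Y_t=-\nabla X_t+\nabla B_t+\nabla(M_tt^{2/3})$ yields
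$$R_n\le\sum\rho_t\mathbb E_t\hat\Gamma_t+\sum\lambda_t\nabla B_t+O_P(M_nn^{2/3}). \tag{12}$$

Write $\psi=(n^2\ell_n)^{1/3}$. The last term is $o_P(\psi)$. The first sum is $O(M_n^{3/2}\psi)=O(n^{2/3}\ell_n^{1/2})$. Since $\mathbb EQ_n=O(n^{4/3})$, (7) bounds the second sum by $O_P(n^{2/3}\ell_n^{1/2})$. This proves (i).

*Step 4: the multiplier converges.* Now impose Assumption 3 and fix $\xi\in(0,\lambda)$. By concavity and uniqueness there is $\gamma_\xi\in(0,\gamma)$ such that
$$g_\pi(\lambda)-g_\pi(\lambda')\ge\gamma_\xi|\lambda'-\lambda|\quad\text{whenever }\lambda'\ge0\text{ and }|\lambda'-\lambda|\ge\xi .$$
Subtract (8) from the inequality $\mathbb E_t[c_t-\lambda Y_t]\ge g_{\pi_t}(\lambda)$. For $|\lambda_t-\lambda|\ge\xi$ this gives
$$\operatorname{sign}(\lambda_t-\lambda)\,\mathbb E_tY_t\ge\gamma_\xi/2-C_\xi\big(\nu_t^2+\|\pi_t-\pi\|_1\big).$$
The bound also holds when the gate is closed. Both parts of Step 1 apply, with $\Xi=O_P(n^{3/5})$. Since $\xi$ is arbitrary, $\lambda_t\to\lambda$ in probability, uniformly over $n^{0.95}\le t\le n$.

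*Step 5: the constant.* Fix $\xi>0$. By Lemma 1(ii), with probability tending to one,
$$|\mathbb E_t\hat\Gamma_t-\Gamma|\le\xi+C_\xi\mathbb E_t\Delta_t^2+C\|\pi_t-\pi\|_1\qquad(n^{0.95}\le t\le n). \tag{13}$$
The last two terms sum to $O_P(n^{3/5})$. We always have $\hat\Gamma_t\le C\sqrt{M_n}$, so the partial sums of $\hat\Gamma_t-\mathbb E_t\hat\Gamma_t$ are uniformly $O_P(\sqrt{nM_n})$. Put $n_2=\lceil n^{0.97}\rceil$. Uniformly over $n_2\le t\le n$, in probability,
$$\bar\Gamma_t\to\Gamma,\qquad r_t\to r:=\big(\lambda^2/(2\Gamma)\big)^{1/3},\qquad\ell_t/\ell_n\to1 .$$

Let $\chi=1$ for the clock $n$ and $\chi=(9/8)^{1/3}$ for the clock $3t$. Summing over $n_2<t\le n$,
$$\sum\rho_t=(1+o_P(1))\,\chi r\psi,\qquad\sum\rho_t^{-1}=(1+o_P(1))\,\frac{\chi^2\psi^2}{r\ell_n}.$$
The slots up to $n_2$ contribute $o_P(n^{2/3})$ to both sums in (12), and $O_P(n^{1.3})$ to $Q_n$. Also $Q_n-\sum_{t\le n}\mathbb E_tA_t^2=O_P(n^{7/6})$. Lemma 2(ii), (13) and (7) now give
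$$Q_n\le(1+o_P(1))\frac{\Gamma\chi^2\psi^2}{r\ell_n},\qquad B_n\le(1+o_P(1))\,\chi\sqrt{2\Gamma/r}\;\psi .$$
By (12),
$$R_n/\psi\le\chi\big(r\Gamma+\lambda\sqrt{2\Gamma/r}\big)+o_P(1)=\chi\kappa+o_P(1).\qquad\square$$

**The tilted laws (behind Theorems 3 and 4).** Fix a small $\xi>0$. Let $T^a$ be given by Lemma 1(iii) for $(P_a,\lambda)$. For small $|u|$ put $dP_a^u=(1+uT^a)\,dP_a$.

For an arbitrary rule, let $e_t$ be the excess cost of the plan $\tau_t$ under $(P_{a_t},\lambda)$. Let $d_t(u)$ be its expected credit under $P_{a_t}^u$. Put
$$\mathcal E_n=\sum_{t\le n}e_t,\qquad S_n=\sum_{t\le n}d_t(0),\qquad T_t=\mathbb E_{P_{a_t}}[T^{a_t}\mid\mathcal F_{\tau_t}](\omega_t).$$
All of these are functions of the laboratory's history. The observation at slot $t$ has likelihood ratio $1+uT_t$ under $P^u_{a_t}$ against $P_{a_t}$.

**Lemma 4 (Tilting).** *Impose Assumptions 1 and 3. Let $\ell\to\infty$ with $\ell\le\log n$, and put $\psi=(n^2\ell)^{1/3}$. Then*
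$$R_n=\mathcal E_n+\lambda S_n+o_P(\psi). \tag{14}$$
*Let $u_1,\dots,u_n\in[0,C\psi/n]$ be deterministic. With probability tending to one, both of the following hold.*

*(a) If $\mathcal E_n\le\kappa_\infty\psi$, then $\sum d_t(u_t)\le S_n-(\Gamma-\xi)\sum u_t+\xi\psi$.*

*(b) If $\sum u_t^2e_t\le2(1-2\xi)\ell$, then $\prod(1+u_tT_t)\ge e^{-(1-\xi)\ell}$.*

*Proof.* Given the past, $a_t$ and the plan, the mean of $c_t$ is $e_t+\lambda d_t(0)+g_{P_{a_t}}(\lambda)$. Replacing $c_t$ by this mean, and $g_{P_{a_t}}$ by $g_{\pi_t}$, changes the sum by $O_P(\sqrt n)$. The maximum defining $v$ is attained in $[0,1/\gamma]$, so $v$ is Lipschitz. Hence $|v(\pi_t)-g_{\pi_t}(\lambda)|\le C\|\pi_t-\pi\|_1$, which proves (14).

(a) On completion, $T^{a_t}=T_t$. Lemma 1(iii) and the Cauchy–Schwarz inequality therefore give, for $u\ge0$,
$$d_t(u)\le d_t(0)-u\big(\Gamma(P_{a_t},\lambda)-\xi\big)+\frac{u\sqrt{e_t}}{1-\alpha}.$$
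Assumption 3 gives $\sum u_t(\Gamma(P_{a_t},\lambda)-\Gamma)=o_P(\psi)$. Finally, $\sum u_t\sqrt{e_t}\le C(\psi/n)\sqrt{n\mathcal E_n}=o(\psi)$.

(b) The logarithm of the product is at least $\sum u_tT_t-(\frac12+o(1))\sum u_t^2T_t^2$. Given the past, $a_t$ and the plan, $T_t$ has mean zero and second moment at most $e_t$. Since $\sum u_t^4\to0$, we get $\sum u_t^2T_t^2\le\sum u_t^2e_t+o_P(1)$. The martingale $\sum u_tT_t$, stopped before $\sum u_t^2e_t$ exceeds $2\ell$, has variance at most $2\ell$. It is therefore $o_P(\ell)$. $\square$

We also use the following consequence of the AM–GM inequality:
$$x+z/\sqrt x\ge3(z^2/4)^{1/3}\qquad(x,z>0). \tag{15}$$

**Proof of Theorem 3.** Take $\ell=\log(1/\delta_n)$ and $\kappa'<\kappa''<\kappa$. By (14), it suffices to show that the event $\{\mathcal E_n+\lambda S_n\le\kappa''\psi\}$ has vanishing probability. On it, put $x=\mathcal E_n/\psi$. We choose a constant tilt $u=\theta\psi/n$ from a fixed finite list.

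If $x\ge\kappa$, take $\theta=0$. Then $\lambda S_n\le(\kappa''-\kappa)\psi$. Otherwise let $\theta$ be the largest multiple of $\xi$ with $\theta^2(x+\xi)\le2(1-2\xi)$. Then $\sum u^2e_t=\theta^2x\ell$, so Lemma 4(b) applies. Lemma 4(a) and (15) give
$$\frac\lambda\psi\sum d_t(u)\le\kappa''-x-\lambda\theta(\Gamma-\xi)+\lambda\xi\le\kappa''-\kappa+O(\xi).$$

Fix $\xi$ small enough that the right side is negative. Up to an event of vanishing probability, our event is covered by finitely many observable events
$$\mathcal B_\theta=\Big\{\sum d_t(u)\le-\gamma_0\psi,\quad\prod(1+uT_t)\ge\delta_n^{1-\xi}\Big\},$$
with $\gamma_0>0$ constant.

Under the laws $(P_a^u)$, the sum $\sum(Y_t-d_t(u))$ is a martingale with bounded increments. On $\mathcal B_\theta$, either $\sum Y_t<0$ or this martingale is at least $\gamma_0\psi$. So $\mathcal B_\theta$ has probability at most $\delta_n+2e^{-n^{1/3}/C}\le2\delta_n$ under those laws. Changing measure gives $\Pr[\mathcal B_\theta]\le2\delta_n^{\xi}\to0$ under $(P_a)$. $\square$

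**Proof of Theorem 4.** Take $\kappa'<\kappa''<\kappa_\infty$. Choose a rational $\beta>1$ and an integer $i_0$ such that
$$\beta^{-2/3}\big(1-\beta^{-4i_0/3}\big)\ge1-\frac{\xi}{1+\kappa_\infty}. \tag{16}$$
Put $i_1=i_0\lceil\kappa_\infty/\xi+1\rceil$.

*Window $k$* has grid points $N_i=\beta^ik!$ for $0\le i\le i_1$, and consists of the slots in $(N_0,N_{i_1}]$. We use only large $k$, so the grid points are integers and the windows are disjoint. In window $k$ put $\ell=\log k$ and $\psi(s)=(s^2\ell)^{1/3}$. Note that $\ell\sim\log\log N_i$.

The window's *menu* $\mathcal U$ contains one profile for each $i$ and each multiple $\theta$ of $\xi$ in $[0,\sqrt{2/\xi}]$:
$$u_t=\theta\,\ell^{1/3}t^{1/3}N_i^{-2/3}\,\mathbf 1\{N_0<t\le N_i\}.$$
The size of the menu does not depend on $k$.

*Step 1: a cheap rule leaves some profile plausible.* We claim that there is $\gamma_0>0$ for which, with probability tending to one under $(P_a)$, some profile $(i,\theta)$ satisfies
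$$\sum_{t\le N_i}d_t(u_t)\le-\gamma_0\psi(N_i),\qquad\prod_t(1+u_tT_t)\ge k^{-(1-\xi)}. \tag{17}$$

By the hypothesis and (14), we may assume that $\mathcal E_{N_i}+\lambda S_{N_i}\le\kappa''\psi(N_i)$ for all $i$. We may also assume the conclusions of Lemma 4 for every profile. Put $x_i=\mathcal E_{N_i}/\psi(N_i)\ge0$. If some $x_i\ge\kappa_\infty$, the profile $(i,0)$ satisfies (17).

Otherwise there is $i\ge i_0$ with $x_{i'}\ge x_i-\xi$ for all $i-i_0\le i'\le i$. To find it, start at $i_1$ and move to a violating $i'$ for as long as one exists. Each move lowers $x$ by more than $\xi$ and the index by at most $i_0$, so the process ends at an index of at least $i_0$.

Write $x=x_i$ and $N=N_i$. Since $\mathcal E$ is nondecreasing, $\mathcal E_{\lfloor s\rfloor}\ge(x-\xi)_+\,\psi(s/\beta)$ for $\beta^{-i_0}N\le s\le N$. Summation by parts and (16) give
$$\sum_{t\le N}t^{2/3}e_t=N^{2/3}\mathcal E_N-\int_0^N\mathcal E_{\lfloor s\rfloor}\,d(s^{2/3})\le\ell^{1/3}N^{4/3}\Big(\frac x2+\xi\Big).$$

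Let $\theta$ be the largest multiple of $\xi$ with $\theta^2(x/2+\xi)\le2(1-2\xi)$. Then $\sum u_t^2e_t\le2(1-2\xi)\ell$, and Lemma 4(b) gives the second part of (17).

By (16), $\sum u_t\ge\frac34(1-\xi)\theta\,\psi(N)$. Also $\theta\ge2\sqrt{(1-2\xi)/(x+2\xi)}-\xi$. Lemma 4(a) and (15) give
$$\frac{\lambda}{\psi(N)}\sum_{t\le N}d_t(u_t)\le\kappa''-x-\tfrac34(1-\xi)\lambda\theta(\Gamma-\xi)+\lambda\xi\le\kappa''-3\Big(\frac{9\lambda^2\Gamma^2}{16}\Big)^{1/3}+O(\xi).$$
The right side equals $\kappa''-\kappa_\infty+O(\xi)$, which is negative for small $\xi$. This proves the claim.

*Step 2: a nature that cannot be detected.* Outside the windows, nature uses $(P_a)$. At the start of window $k$ it draws a secret. Each profile has probability $p_{N_0}(u)=1/(|\mathcal U|\log k)$. The remaining probability goes to a secret called *cover*. Within the window define
$$p_t(u)=p_{t-1}(u)(1+u_tT_t),\qquad p_t=\sum_{u\in\mathcal U}p_t(u),\qquad u_t^{\rm cov}=-\frac{\sum_{u\in\mathcal U}p_{t-1}(u)\,u_t}{1-p_{t-1}}.$$

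Nature draws $\omega_t$ from $P_{a_t}^{u_t}$ if the secret is $u$, and uses the tilt $u_t^{\rm cov}$ under cover. If $p_t$ ever exceeds $1/2$, the window is *frozen*: all its later tilts are set to zero. Hence $|u_t^{\rm cov}|\le\max_{u\in\mathcal U}u_t$, and all these laws are well defined for large $k$.

Condition on the complete past before the window and on the laboratory's history through slot $t$. We claim that the secret equals $u$ with conditional probability $p_t(u)$. Suppose this holds at $t-1$. The choices of $a_t$ and of the plan carry no further information about the secret. So the next observation has density
$$\sum_up_{t-1}(u)(1+u_tT_t)+(1-p_{t-1})(1+u_t^{\rm cov}T_t)=1$$
relative to its law under $P_{a_t}$. Bayes' rule then gives the claim at $t$.

The same identity shows that the laboratory's entire history has exactly the law it has under $(P_a)$.

*Step 3: nature succeeds infinitely often.* Call window $k$ *favorable* if it is not frozen and some profile satisfies (17). This event is determined by the laboratory's history. The process $p_t$ is a nonnegative martingale, so a window freezes with probability at most $2/\log k$. By Steps 1 and 2, window $k$ is favorable with probability tending to one under the new nature.

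In a favorable window, select the first profile that satisfies (17). Call the window a *success* if this profile is the secret. Given the complete past before the window and the observations through its end, a favorable window is a success with probability at least $k^{-(1-\xi)}/(|\mathcal U|\log k)$.

The fraction of favorable windows among $K<k\le2K$ tends to one in probability. So the sum of the conditional success probabilities over that block tends to infinity in probability, and the full series diverges almost surely. By Lévy's conditional Borel–Cantelli lemma, there are infinitely many successes almost surely.

It remains to pass from expected to realized credit. Let $u_t^*$ be the tilt that nature actually uses. The martingale $\sum_{t\le n}(Y_t-d_t(u_t^*))$ has bounded increments, so it is $O(\sqrt{n\log n})$ almost surely. Also $|d_t(u_t^*)-d_t(0)|\le C|u_t^*|$. The windows before $k$ therefore change the expected credit by at most
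$$C\sum_{k'<k}\big((k'!)^2\log k'\big)^{1/3}=o(\psi(k!)).$$
In every sufficiently late successful window, (17) thus gives $\sum_{t\le N_i}Y_t<0$. $\square$
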